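\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title[Hot Spots of Nearest-Neighbor Graphs]{Hot Spots of Nearest-Neighbor Graphs: sharp thresholds for two Gaussian clusters in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the normalized Laplacian of the $k$-nearest-neighbor graph of $n$ points from a balanced mixture of two standard Gaussians in $\mathbb{R}^p$ whose centers are at distance $\delta$. We assume that $k\geq 9$ is fixed, that $p$ exceeds every power of $\log n$ and that $\delta^4=O(p/\log n)$. The Fiedler vector has a sharp transition at $\delta^4=3\big(\sum_{r>k}r^{-2}\big)\,p/\log^2 n$. Above it, the $n^{\gamma}$ entries of largest size are all classified correctly, for every $\gamma<2\sqrt6-4$. The exponent is optimal, and this holds even when no method that sees only the graph beats a coin flip overall. Below the transition, the Fiedler vector sorts the vertices of large degree by their degree. The error-free hot spots then pass to the third eigenvector, to the fourth, and so on, at an infinite sequence of explicit thresholds.
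\end{abstract}

\maketitle

\section{Introduction}
\subsection{Introduction.}
This paper is about the largest entries of the eigenvectors used in spectral clustering. We look at a standard form of the method \cite{lux,ng}. Each data point is joined to its $k$ nearest neighbors, which gives a graph with adjacency matrix $A$ and degree matrix $D$. The points are then split according to the signs of the Fiedler vector $\vv_2$, the second eigenvector of $D^{-1/2}AD^{-1/2}$.

DePavia \& Steinerberger \cite{ds} proposed a Hot Spots conjecture for spectral clustering: the entries of largest size should be classified much more reliably than the others. They also asked whether these entries can be used to lower the overall error. Their theorem concerns a dense block model, where the signs make no errors at all. Their experiments go further. On a nearest-neighbor graph of handwritten digits, the extremal entries pick out archetypal images, and they keep doing so under heavy noise. We prove a strong form of the conjecture in a model inspired by this experiment and find exactly where it breaks down.

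\subsection{The Main Idea.}
In high dimension, a point that happens to carry little noise is a little closer to every other point. Such points, called hubs, receive almost all the edges. A typical vertex knows its cluster only through $k$ unreliable edges, but a hub collects polynomially many of them.

\begin{quote}
\textit{Hot Spots are Hubs.} The largest entries of the informative eigenvector sit on the least noisy points. They can all be correct while the typical entry carries no information about its cluster.
\end{quote}

It remains to decide which eigenvector is the informative one. Two neighbors of the same point tend to lie in the same cluster. They also tend to carry a similar amount of noise, since both had to beat the same random cutoff to become a neighbor. The Fiedler vector follows whichever of these two weak correlations is stronger.

\subsection{Related results.}
Entrywise approximations of eigenvectors are known for block models \cite{afwz} and for Gram matrices of Gaussian mixtures \cite{afw}; see also \cite{lcc,lzz}. Kernel matrices under high-dimensional noise are treated in \cite{dw,ek}. Calder \& Garc\'ia Trillos \cite{cgt} prove spectral convergence for nearest-neighbor graphs on a manifold when $k$ grows with $n$. The closest rigorous work we know is that of Li \& Schramm \cite{ls}. They cluster a Gaussian mixture from the graph of large inner products, provided the average degree exceeds the dimension. Here the average degree is bounded and the dimension may be arbitrarily large. The robustness of spectral methods on nearest-neighbor graphs was observed empirically in \cite{dbk}.

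Hubs go back to Newman, Rinott \& Tversky \cite{nrt} and Radovanovi\'c, Nanopoulos \& Ivanovi\'c \cite{rni}. The idea that they make good cluster prototypes is due to Toma\v{s}ev et al.\ \cite{trmi}. Our Lemma \ref{lem:one} uses the normal comparison method of extreme value theory \cite{llr}. Lemma \ref{lem:ladder} is an instance of the flat limit of a kernel \cite{bu}.

\section{Results}
\subsection{The Model.}
Let $\sigma_i\in\{\pm1\}$ be uniform and $z_i\sim N(0,I_p)$, all independent, and put
$$x_i=\tfrac{\delta}{2}\,\sigma_i\,\mathbf{e}_1+z_i,\qquad 1\leq i\leq n.$$
The \emph{list} $N(i)$ consists of the indices of the $k$ other points nearest to $x_i$. We join $i$ and $j$ if $j\in N(i)$ or $i\in N(j)$, and write $d_i$ for the degree of $i$. The matrix $\cN=D^{-1/2}AD^{-1/2}$ has eigenvalues $1=\lambda_1\geq\lambda_2\geq\dots$ and eigenvectors $\vv_1,\vv_2,\dots$, normalized by $\|\vv_l\|^2=2kn$. We write $L=\log n$ and assume throughout that, as $n\to\infty$,
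\begin{equation}\label{eq:ass}
k\geq 9\ \text{ is fixed},\qquad \frac{\log p}{\log L}\to\infty,\qquad \delta^4=O(p/L).
\end{equation}
The strength of the signal is measured by
$$\alpha=\delta^2\sqrt{L/(12p)}\qquad\text{and}\qquad\theta=\tanh\alpha.$$
Let $Y$ have the Gamma distribution with shape $k+1$. Let $V_m$ be the minimum of $\E\,Q(\log Y)^2$ over monic polynomials $Q$ of degree $m$. The thresholds $\delta_1\gg\delta_2\gg\dots$ are defined by
$$\delta_m^4=\frac{12\,V_m}{4^m\,m!}\cdot\frac{p}{L^{m+1}}.$$
With $\psi=\Gamma'/\Gamma$ we have $V_1=\psi'(k+1)=\sum_{r>k}r^{-2}$, so $\delta_1^4=3\psi'(k+1)p/L^2$.

\subsection{The Main Result.}
For a degree $d$, put $\beta(d)=\sqrt{3\log(n/d)/(2L)}$.

\begin{theorem}[Hot Spots]\label{thm:main}
Assume \eqref{eq:ass} and fix $\eta,a>0$. The following hold with high probability, for a suitable sign of the eigenvector, uniformly over all vertices $j$ with $d_j\geq n^a$.
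\begin{enumerate}
\item Fix $m\geq1$. Suppose $\delta\geq(1+\eta)\delta_m$ and, if $m\geq2$, also $\delta\leq(1-\eta)\delta_{m-1}$. Then
$$\vv_{m+1}(j)=(1+o(1))\frac{(A\sigma)_j}{\theta\sqrt{d_j}}=(1+o(1))\,\sigma_j\sqrt{d_j}\;\frac{\tanh(\alpha\beta(d_j))}{\tanh\alpha}.$$
Moreover, $|\vv_{m+1}(i)|\leq L^{O(1)}\sqrt{d_i}$ at every vertex $i$.
\item Suppose $\delta\leq(1-\eta)\delta_1$. Then
$$\vv_2(j)=2\sqrt{d_jL}\left(\frac{\psi(k+\beta(d_j))-\psi(k+1)}{\psi'(k+1)}+o(1)\right).$$
\end{enumerate}
\end{theorem}

\subsubsection{Above the first threshold.}
The case $m=1$ describes the Fiedler vector. The quantity $\sigma_j(A\sigma)_j$ counts the neighbors of $j$ in its own cluster minus those in the other. As in \cite{ds}, the size of an entry therefore records how strongly the vertex is attached to its cluster.

\subsubsection{Below the first threshold.}
Since $\beta(n^{1/3})=1$, the Fiedler vector has one sign at degrees above $n^{1/3+a}$ and the other sign at degrees between $n^a$ and $n^{1/3-a}$, whatever the cluster. The conjecture then fails for $\vv_2$. It holds for a later eigenvector, whose index rises by one each time $\delta$ drops past a threshold $\delta_m$.

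\subsection{Some Implications.}
Put $\gamma_*=2\sqrt6-4=0.8989\dots$

\begin{corollary}\label{cor:hot}
In the setting of Theorem \ref{thm:main}(1), let $\gamma<\gamma_*$. With high probability, the signs of the $\lfloor n^\gamma\rfloor$ entries of $\vv_{m+1}$ of largest size agree with $\sigma$ without exception.
\end{corollary}

Nothing can do better. By a \emph{procedure} we mean any rule that sees only the lists $N(1),\dots,N(n)$, as unordered sets. Errors are counted up to a global change of sign.

\begin{theorem}[Optimality]\label{thm:opt}
Assume \eqref{eq:ass}. For any given procedure, the following hold with high probability.
\begin{enumerate}
\item Let $\gamma>\gamma_*$. If the procedure selects and labels at least $n^\gamma$ vertices, then its proportion of errors is bounded away from $0$. If $\delta^4=o(p/L)$, this proportion is $1/2-o(1)$.
\item If $\delta\geq(1+\eta)\delta_1$ and the procedure labels all vertices, then it makes at least as many errors as the sign of $\vv_2$, up to $o(n)$.
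\end{enumerate}
\end{theorem}

Part (2) answers the algorithmic question of \cite{ds} in this model: the eigenvector already propagates the labels of the hubs optimally. Theorem \ref{thm:opt} concerns the graph only. Methods that see the coordinates of the points can do much better \cite{afw}.

The assumption $k\geq9$ is needed to exclude eigenvectors localized on small trees, and we have not tried to optimize it. We do not treat the exact setup of the experiment in \cite{ds}, which uses $A$ itself and $k$ proportional to $n$. We expect that $k$ may at least grow slowly.

\begin{conjecture}
Corollary \ref{cor:hot} remains true for $9\leq k\leq n^{o(1)}$ and $p\geq n$.
\end{conjecture}

\section{Examples}
Take $k=10$, so that $\delta_1^4\approx0.2855\,p/L^2$. If $\delta^4=p/L^2$, then, for large $n$, spectral clustering mislabels about half of the points, and so does every other procedure. Yet the $n^{0.89}$ largest entries of $\vv_2$ contain no error. Among the $n^{0.9}$ largest, about half are already wrong.

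If $\delta^4=p/(4L^2)$, then the largest entries of $\vv_2$ all have the same sign, although they come from both clusters. The $n^{0.89}$ largest entries of $\vv_3$ contain no error.

\section{Proof of the Theorems}
\subsection{Preliminaries.}
A quantity is \emph{negligible}, written $\negl$, if it is eventually smaller than every power of $1/L$, uniformly in all indices. Thus $p^{-c}$ and $n^{-c}$ are negligible. An event is \emph{very unlikely} if its probability is $n^{-\omega(1)}$. Constants $c,C>0$ may depend on all fixed parameters. We write $\bar\Phi$ for the standard Gaussian tail.

\smallskip
\textit{Weights.} Put $q=p-1$ and $z_i=(\zeta_i,R_iu_i)$, where $\zeta_i\in\mathbb{R}$, $R_i>0$ and $u_i$ is uniform on the unit sphere of $\mathbb{R}^q$. Define $t$ by $n\bar\Phi(t\sqrt{2/3})=1$ and let $\tau=2t/3$, so that $3\tau^2\sim4L$. Set
$$h_j=\frac{q-R_j^2}{2\sqrt q},\qquad \beta_j=\frac{t-h_j}{\tau},\qquad \xi_j=h_j-\frac t3=\tau(1-\beta_j),$$
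$$\varphi_j(x)=\bar\Phi(\tau\beta_j+x/\tau),\qquad w_j=\varphi_j(0).$$
With high probability,
\begin{gather}
|\zeta_j|\leq L,\qquad \tfrac12\leq\beta_j\leq\tfrac52,\qquad w_j=n^{-2\beta_j^2/3+o(1)}\leq n^{-1/6}\quad\text{for all }j,\label{eq:w1}\\
\sum_jw_je^{s\xi_j}=e^{s^2/6}+o(1)\quad\text{for fixed }s\in\mathbb{R},\label{eq:w2}\\
\#\{j:\beta_j\leq\beta\}=n^{1-(3-2\beta)^2/3+o(1)},\qquad\sum_{\beta_j>\beta}w_j\leq n^{-2(\beta-1)^2+o(1)},\label{eq:w3}
\end{gather}
the last line for fixed $\beta\in(1,3/2)$.

Indeed, by Stirling's formula the density of $h_j$ on $|h|\leq2\sqrt L$ is $1+o(1)$ times that of $h\sim N(0,1/2)$, and the remaining mass is at most $n^{-2}$. This gives $\max|h_j|\leq1.1\sqrt L$, hence \eqref{eq:w1}, and it gives the count in \eqref{eq:w3}. For an independent $Z\sim N(0,1)$ we have $\PP(h+Z>t)=1/n$. So weighting the law of $h$ by $n\bar\Phi(t-h)$ amounts to conditioning on $h+Z>t$. Under this conditioning, $h-t/3$ is an $N(0,1/3)$ variable plus the independent term $(h+Z-t)/3$. This term is nonnegative and is dominated by an exponential variable of mean $O(1/t)$. Now restrict the sums to $|h_j|\leq1.1\sqrt L$. Markov's inequality gives the rest of \eqref{eq:w3}. Chebyshev's inequality gives \eqref{eq:w2}, because $w_j\leq n^{-1/6}$.

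From now on we condition on all $\zeta_i$ and $R_i$. The Gaussian tail asymptotics give
\begin{equation}\label{eq:mills}
\varphi_j(x)=(1+o(1))\,w_j\exp\Big(-\beta_jx-\frac{x^2}{2\tau^2}\Big),\qquad|x|\leq3L^{2/3}.
\end{equation}
Fix $\gamma_1\in(\gamma_*,0.899)$ and a small $\varepsilon\in(0,10^{-5}]$. The \emph{hubs} are the elements of
$$H=\{j:nw_j\geq n^\varepsilon\}.$$
At $\beta=\sqrt{3/2}$, both $1-(3-2\beta)^2/3$ and $1-2(\beta-1)^2$ equal $\gamma_*$. So for small $\varepsilon$,
\begin{equation}\label{eq:small}
\#\{j:nw_j>n^{-\varepsilon}\}\leq n^{\gamma_1},\qquad\sum_{j\notin H}w_j\leq n^{\gamma_1-1}\leq n^{-0.101}.
\end{equation}

\smallskip
\textit{Scores.} In the proofs $\alpha$ denotes $\tau\delta^2/(4\sqrt q)$, which changes it by a harmless factor $1+o(1)$. It is bounded. Put $\theta_j=\tanh(\alpha\beta_j)$ and $Z_{ij}=\sqrt q\langle u_i,u_j\rangle$. The list $N(i)$ consists of the $k$ indices $j$ with the largest scores
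$$X_{ij}=\tau\Big(\frac{R_i^2+q+\delta^2/2-\|x_i-x_j\|^2}{2\sqrt q}-t\Big).$$
Expanding the square and using $\delta\leq p^{1/4}$ and $R_i^2/q=1+O(\sqrt{L/q})$, we find
\begin{equation}\label{eq:score}
X_{ij}=\tau(Z_{ij}-\tau\beta_j)+\alpha\sigma_i\sigma_j+O(p^{-1/5})\qquad\text{if }|Z_{ij}|\leq L.
\end{equation}
We call a family of directions \emph{nearly orthogonal} if $|Z_{jj'}|\leq L$ for all its pairs.

\smallskip
\textit{The cutoff.} Let $x_0=\min\{(\log L)^2,\sqrt{\log L\log p}\}$. Then $e^{-cx_0}$ and $e^{Cx_0}(p^{-c}+n^{-c})$ are negligible for all $c,C>0$. Define
$$\bar\varphi_j(x)=\frac{\varphi_j(x-\alpha)+\varphi_j(x+\alpha)}2,\qquad\Lambda(x)=\sum_{j\in H}\bar\varphi_j(x).$$
By \eqref{eq:w2}, \eqref{eq:mills} and \eqref{eq:small}, $\Lambda(x)=(1+o(1))e^{-x}\cosh\alpha$ for $|x|\leq x_0+1$. From now on $Y$ is conditioned to lie in $[\Lambda(x_0),\Lambda(-x_0)]$, which removes negligible probability. Put $T=\Lambda^{-1}(Y)$ and, for $j\in H$,
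$$\pi_j=\E\frac{\bar\varphi_j(T)}{Y},\qquad a_j=\frac{\bar\varphi_j(T)}{\pi_jY},\qquad b_j=\frac{\varphi_j(T-\alpha)-\varphi_j(T+\alpha)}{2\pi_jY}.$$
These do not depend on the labels, and $\sum_j\pi_j=\sum_j\pi_ja_j=\E a_j=1$. By \eqref{eq:mills} we have $\pi_j\asymp w_j$, and $\pi_j\sim w_j$ when $\beta_j\to1$. We also have
\begin{equation}\label{eq:ab}
a_j=(1+o(1))\frac{\Gamma(k+1)}{\Gamma(k+\beta_j)}Y^{\beta_j-1},\qquad b_j=(1+o(1))\,\theta_ja_j.
\end{equation}
The second formula holds because $(\log\varphi_j)'(x)=-(1+o(1))\beta_j$ for $|x|\leq x_0+\alpha$.

We let a kernel $K(j,j')$ act on $\ell^2(H,\pi)$ by $(Kf)_j=\sum_{j'}K(j,j')\pi_{j'}f_{j'}$, and define
$$\cA(j,j')=\E\,a_ja_{j'},\qquad\cB(j,j')=\sigma_j\sigma_{j'}\E\,b_jb_{j'},\qquad K=\cA+\cB.$$
These kernels are positive semidefinite and bounded. In particular they map $\ell^2(\pi)$ boundedly to $\ell^\infty$. Hoeffding's inequality for the labels, with a grid in $x$, shows that with high probability
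\begin{gather}
\sup_{|x|\leq x_0+1}\Big|\sum_{j\in H}\sigma_j\big(\varphi_j(x-\alpha)-\varphi_j(x+\alpha)\big)\Big|\leq n^{-c},\label{eq:bal1}\\
\Big|\sum_{i\notin H}\sigma_i\Big|\leq n^{1-c},\qquad\max_{j,j'}|(\cA\cB)(j,j')|\leq n^{-c}.\label{eq:bal2}
\end{gather}
Until \S\ref{sec:opt} we also condition on such labels.

\subsection{Four Lemmas.}
The first lemma says that the neighbors of a point behave like independent samples once its label and the cutoff $T$ are given. We write $w_S=\prod_{j\in S}w_j$.

\begin{lemma}\label{lem:one}
Assume \eqref{eq:bal1}. Let $H\setminus\{i\}\subset J\subset\{1,\dots,n\}\setminus\{i\}$ and fix nearly orthogonal directions $(u_j)_{j\in J}$. Let $N$ be the set of the $k$ nearest neighbors of $x_i$ in $J$. For $S\subset H\cap J$ of size $1\leq s\leq k$, the probability over $u_i$ satisfies
$$\PP(S\subset N)=(1+\negl)\,\frac{k!}{(k-s)!}\;\E\prod_{j\in S}\pi_j(a_j+\sigma_i\sigma_jb_j)\asymp w_S.$$
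It is very unlikely that fewer than $k$ indices $j\in J$ have $X_{ij}>-L^{2/3}$.
\end{lemma}

\begin{proof}
Write $u_i=g/\|g\|$ with $g$ standard Gaussian. Put $G_j=\langle g,u_j\rangle$ and $\tilde X_j=\tau(G_j-\tau\beta_j)+\alpha\sigma_i\sigma_j$. Outside a very unlikely event, $|G_j|\leq L/2$ for all $j$ and $|\|g\|-\sqrt q|\leq L$. Then $X_{ij}=\tilde X_j+O(p^{-1/5})$ by \eqref{eq:score}.

Let $M=\min_{j\in S}\tilde X_j$, and let $T'$ be the $(k-s+1)$-th largest $\tilde X_j$ over $J\setminus S$. Up to a very unlikely event, $\{S\subset N\}$ lies between the two events $\{T'<M\pm Cp^{-1/5}\}$. The $G_j$ have correlations at most $L/\sqrt q$. Comparing densities on $[-L,L]^S$ therefore gives, for $|x|\leq2L^{2/3}$,
\begin{equation}\label{eq:M}
\PP(M>x)=(1+O(p^{-1/5}))\,\Pi(x),\qquad\Pi(x)=\prod_{j\in S}\varphi_j(x-\alpha\sigma_i\sigma_j).
\end{equation}
Here $\Pi(x)\leq Cw_Se^{C|x|}$, and $\Pi(x)\leq Cw_Se^{-x/2}$ for $x\geq0$.

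Now condition on $G_S=(G_j)_{j\in S}\in[-L,L]^S$. The other $G_j$ remain jointly Gaussian. Their means and covariances are within $O(L^2/\sqrt q)$ of those of independent standard Gaussians, so standardizing them moves the relevant thresholds by $O(p^{-1/5})$.

\textit{The lower tail of $T'$.} Split $J\setminus S$ into $k$ groups, each of total weight at least $1/(2k)$. If $T'\leq-x$, then some group has no $\tilde X_j$ above $-x$. By Slepian's inequality \cite{llr}, this probability increases when the correlations increase. We may thus replace the standardized variables by $\sqrt\rho\,g_0+\sqrt{1-\rho}\,g_j$, with independent standard Gaussians $g_0,g_j$ and $\rho=CL^2/\sqrt q$. When $|g_0|\leq L$, the common term is negligible. By \eqref{eq:mills},
\begin{equation}\label{eq:tail}
\PP(T'\leq-x\mid G_S)\leq k\exp(-ce^{x/3})+n^{-\omega(1)},\qquad0\leq x\leq L^{2/3}.
\end{equation}
The same argument with $S=\emptyset$ proves the last claim of the lemma.

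\textit{The bulk of $T'$.} Let $|x|\leq x_0+1$. The event $\{T'\leq x\}$ depends only on which variables exceed their thresholds. By Plackett's identity \cite{pl}, the derivative of its probability in one correlation is at most twice the joint density of that pair at their thresholds, in absolute value. This density is at most $CLe^{Cx_0}w_jw_{j'}$. Interpolating to the independent case therefore costs at most $p^{-c}e^{Cx_0}$.

In the independent case, the number of exceedances is within $n^{-c}$ of a Poisson variable in total variation. By \eqref{eq:small} and \eqref{eq:bal1}, its mean is $\Lambda(x)+O(e^{Cx_0}(p^{-c}+n^{-c}))$. So if $Y'$ is an independent Gamma variable with shape $k-s+1$, then
\begin{equation}\label{eq:bulk}
\PP(T'\leq x\mid G_S)=\PP(Y'>\Lambda(x))+O\big(e^{Cx_0}(p^{-c}+n^{-c})\big).
\end{equation}
A shift of $x$ by $Cp^{-1/5}$ is absorbed by the error term.

\textit{Summary.} By \eqref{eq:M} and \eqref{eq:tail}, the range $|M|>x_0$ contributes $\negl\cdot w_S$; for $M<-x_0$, sum over unit intervals. On $|M|\leq x_0$ we insert \eqref{eq:bulk} and then integrate over $M$ first. This yields
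$$\PP(S\subset N)=\E\big[\Pi(\Lambda^{-1}(Y'));\ \Lambda(x_0)\leq Y'\leq\Lambda(-x_0)\big]+\negl\cdot w_S.$$
The density of $Y'$ at $y$ is $y^{-s}k!/(k-s)!$ times the Gamma density with shape $k+1$. Since $\varphi_j(T-\alpha\sigma_i\sigma_j)/Y=\pi_j(a_j+\sigma_i\sigma_jb_j)$, we obtain the stated main term. It is of order $w_S$ by \eqref{eq:ab}.
\end{proof}

Let $\mathcal{E}$ be the event that \eqref{eq:bal1} holds, that all directions are nearly orthogonal, and that every $i$ has $k$ hubs $j\neq i$ with $X_{ij}>-L^{2/3}$. By Lemma \ref{lem:one}, $\PP(\mathcal{E})\to1$. We draw an \emph{arrow} $i\Rightarrow j$ if $Z_{ij}\geq\tau\beta_j-L^{1/4}$. On $\mathcal{E}$, $j\in N(i)$ implies $i\Rightarrow j$.

Recall the cap bound $\PP(\sqrt q\langle u_i,u\rangle\geq y)\leq e^{-y^2/2}$ for unit vectors $u$. Given boundedly many nearly orthogonal $u_l$ and numbers $y_l>0$, we apply it in the direction of $\sum y_lu_l$ and get
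\begin{equation}\label{eq:cap}
\PP\big(Z_{il}\geq y_l\text{ for all }l\big)\leq\exp\Big(-(1-o(1))\sum_ly_l^2/2\Big).
\end{equation}
Now expose the directions one at a time. It follows that boundedly many arrows $i_l\Rightarrow j_l$, on distinct unordered pairs, occur together with $\mathcal{E}$ with probability at most $n^{o(1)}\prod w_{j_l}$.

A vertex $i$ is \emph{regular} if $i\notin H$, $N(i)\subset H$ and $i$ belongs to no list. Its neighbors are then exactly the $k$ hubs in $N(i)$.

\begin{lemma}\label{lem:str}
With high probability:
\begin{enumerate}
\item At most $n^{\gamma_1+o(1)}$ vertices are not regular. Non-hubs have degree at most $2n^{2\varepsilon}$.
\item For each hub $j$, at most $2n^{1-\varepsilon/2}w_j$ non-regular vertices $i$ satisfy $i\Rightarrow j$ or $i\in N(j)$.
\item There is a function $\rho$ on the non-hubs with $c\leq\rho\leq C$ and
$$\sum_{l\sim i,\ l\notin H}\rho_l\leq k^{-1/2}d_i\,\rho_i\qquad\text{for all }i\notin H.$$
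\end{enumerate}
\end{lemma}

\begin{proof}
We work on $\mathcal{E}$. A non-regular vertex is a hub or an endpoint of an arrow that points to a non-hub. The count in (1) follows from \eqref{eq:small} and Markov's inequality.

For a hub $j$, let $U_j$ be the set of such vertices after $j$ and its arrows are deleted. It does not depend on $u_j$, and it contains every non-regular $i\notin N(j)\cup\{j\}$. With high probability $|U_j|\leq n^{0.9}$ for all $j$. Apply \eqref{eq:cap} to $u_j$. The $20$th factorial moment of $\#\{i\in U_j:i\Rightarrow j\}$ is then at most $(n^{0.9+o(1)}w_j)^{20}$. So this number exceeds $n^{1-\varepsilon/2}w_j$ with probability at most $n^{-1.9}$, which proves (2). The degree bound for non-hubs follows in the same way from a factorial moment of order $\lceil2/\varepsilon\rceil$.

For (3), consider a fixed oriented graph with $v$ vertices and $e$ edges in which $r$ vertices are heads of edges. For $s\geq1$ we have $\sum_{j\notin H}w_j^s\leq n^{-0.101-(1-\varepsilon)(s-1)}$. The expected number of copies formed by arrows between non-hubs is thus at most
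$$n^{v-e-0.101r+\varepsilon e+o(1)}.$$
This excludes trees with $r\geq10$ and $e\leq200$, in particular paths with $20$ edges. It also excludes cycles of length at most $20$. Hence the non-hubs induce a forest whose components have diameter less than $20$. Moreover, no choice of one arrow per edge of a component has $10$ distinct heads.

Put $r_i=|N(i)\setminus H|$. Root each component that has an edge at a vertex with $r_i\geq1$. At least $1+\sum_i(r_i-1)_+$ of its edges carry an arrow pointing away from the root, and these arrows have distinct heads. So $\sum_i(r_i-1)_+\leq8\leq k-1$ on every component.

Let $e_i$ be this sum restricted to $i$ and its descendants. Put $\rho=1$ at the roots, and $\rho_l=\rho_i\sqrt k/(k-e_l)$ for a child $l$ of $i$. Since the depth is bounded, $c\leq\rho\leq C$. We use that $k/(k-e)\leq1+e$ for $0\leq e\leq k-1$. If $i$ is not a root and has $n_i$ children, then
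$$\sqrt k\sum_{l\sim i,\ l\notin H}\frac{\rho_l}{\rho_i}\leq k-e_i+\sum_{l\text{ child}}(1+e_l)\leq(n_i+1)+(k-r_i)\leq d_i.$$
At a root, the left side is at most $n_i+8-(r_i-1)_+\leq n_i+k-r_i\leq d_i$.
\end{proof}

The next lemma carries most of the argument. It reduces the graph to the kernel $K$, entry by entry. Let $\kappa_1\geq\kappa_2\geq\dots$ be the eigenvalues of $K$.

\begin{lemma}\label{lem:red}
With high probability, every hub satisfies
\begin{equation}\label{eq:deg}
d_j=(1+\negl)\,kn\pi_j,\qquad(A\sigma)_j=d_j(\sigma_j\E b_j+\negl).
\end{equation}
For fixed $l$ we have $k\lambda_l^2=1+(k-1)\kappa_l+\negl$ and $\lambda_l>0$. If $\kappa_l\geq L^{-C}$, then $f=D^{-1/2}\vv_l$ satisfies $\max_i|f_i|\leq L^{O(1)}$, and its restriction to $H$ satisfies
$$\|f\|_\pi=1+o(1),\qquad\|\kappa_lf-Kf\|_\infty=\negl.$$
\end{lemma}

\begin{proof}
For $i\notin H$, let $\tilde N(i)$ be the set of the $k$ nearest hubs. It equals $N(i)$ for regular $i$, and on $\mathcal{E}$ we have $i\Rightarrow j$ for all $j\in\tilde N(i)$. Given the directions of the hubs, these sets are independent. Expectations below are conditional on those directions. Put
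$$Q=\sum_{i\notin H}\mathbf{1}_{\tilde N(i)}\mathbf{1}_{\tilde N(i)}^{\top},\qquad\bar d_j=\E Q_{jj},\qquad P_{jj'}=\frac{Q_{jj'}\mathbf{1}_{j\neq j'}}{(k-1)\bar d_j},\qquad\bar P=\E P.$$
Lemma \ref{lem:one} and \eqref{eq:bal2} give
\begin{equation}\label{eq:mean}
\bar d_j=(1+\negl)kn\pi_j,\qquad\bar P_{jj'}=\pi_{j'}\big(K(j,j')+\negl\big)\quad(j\neq j').
\end{equation}
We use Bernstein's inequality in the following form. If the $F_i$ are fixed, uniformly bounded functions, it is very unlikely that
\begin{equation}\label{eq:bern}
\sum_{i\notin H}\mathbf{1}_{j\in\tilde N(i)}F_i(\tilde N(i))\quad\text{differs from its mean by more than }n^{-\varepsilon/3}\bar d_j.
\end{equation}
Take $F_i=1$ and $F_i=\sigma_i$ and use Lemma \ref{lem:str}(2). This proves \eqref{eq:deg}, and shows that $d_j$ and $Q_{jj}$ both equal $(1+O(n^{-\varepsilon/3}))\bar d_j$.

\textit{Eigenvalues.} Delete from $\cN$ the entries that join a hub to a non-regular vertex. By Lemma \ref{lem:str}(2) and Cauchy--Schwarz, the deleted part has norm $O(n^{-\varepsilon/4})$. Two blocks remain. The block on the non-regular non-hubs has norm at most $k^{-1/2}$, by Lemma \ref{lem:str}(3) and the Perron--Frobenius theorem. The other block is bipartite, given by a matrix $B$ from hubs to regular vertices. With $\bar D=\operatorname{diag}(\bar d_j)$, Lemma \ref{lem:str}(2) shows that
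$$kB^\top B=\bar D^{-1/2}Q\bar D^{-1/2}+O(n^{-\varepsilon/3}).$$
The matrix on the right is a sum of independent positive semidefinite matrices of norm $O(n^{-\varepsilon})$, and its mean has bounded norm. By the matrix Bernstein inequality \cite{tr}, such a sum is within $O(\sqrt{n^{-\varepsilon}L})$ of its mean with high probability. Therefore
\begin{equation}\label{eq:BB}
kB^\top B=I+(k-1)\bar D^{1/2}\bar P\bar D^{-1/2}+O(n^{-\varepsilon/3}).
\end{equation}
The claim about $\lambda_l$ follows from \eqref{eq:mean}, Weyl's inequality and $\kappa_l\geq0$.

\textit{First bounds on $f$.} Assume $\kappa_l\geq L^{-C}$. Put $\lambda=\lambda_l$, $F=\max_H|f|$ and
$$\mu=\frac{k\lambda^2-1}{k-1}=\kappa_l+\negl.$$
Then $\lambda-k^{-1/2}\geq L^{-O(1)}$. At a non-hub $i$ that maximizes $|f_i|/\rho_i$, the eigenvalue equation gives $\lambda|f_i|\leq k^{-1/2}|f_i|+F$. Hence $\max_i|f_i|\leq L^{O(1)}F$.

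By the same gap, $\vv_l$ has a negligible share of its norm on the first block. On the bipartite block, the two sides have asymptotically equal norms. So $\|f\|_\pi=1+o(1)$. By \eqref{eq:BB}, the residual $r=\mu f-\bar Pf$ on $H$ satisfies
\begin{equation}\label{eq:r2}
\|r\|_\pi=O(n^{-\varepsilon/4}).
\end{equation}
At a regular vertex,
\begin{equation}\label{eq:reg}
f_i=\frac1{k\lambda}\sum_{j\in N(i)}f_j.
\end{equation}
Inserting this into the eigenvalue equation at a hub gives $\|\mu f-Pf\|_\infty\leq n^{-c}F$. Since $\mu f=\bar Pf+r$, we obtain
$$\mu r=(P-\bar P)\bar Pf+Pr-\bar Pr+O(n^{-c}F)\qquad\text{in }\ell^\infty(H).$$

The matrices $P$ and $\bar P$ have bounded row sums, and $\bar Pf=Kf+\negl$ in $\ell^\infty$. Applying \eqref{eq:bern} to each column of $K$ shows that the kernel of $(P-\bar P)K$ is negligible. So the first term is negligible, and so is $\bar Pr$ by \eqref{eq:r2}.

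Let $\epsilon_0=\varepsilon/100$ and $H_0=\{j:|\beta_j-1|\leq\epsilon_0\}\subset H$. Let $P_0$ be $P$ with the columns outside $H_0$ set to zero. By \eqref{eq:w2} and \eqref{eq:bern}, the row sums of $P-P_0$ are negligible. Altogether,
\begin{equation}\label{eq:rinf}
\|\mu r-P_0r\|_\infty=\negl\cdot(1+F).
\end{equation}

\textit{Two steps of $P_0$ spread out.} On $H_0$ we have $n^{-2\epsilon_0}\leq n^{2/3}w_j\leq n^{2\epsilon_0}$. For distinct $j,j''\in H_0$, the mean of $Q_{jj''}$ is at most $n^{-1/4}$. So with high probability all these entries are at most $L$.

Fix such a pair. Reveal which sets $\tilde N(i)$ contain $j$, and reveal those sets. They contain at most $Cnw_j$ elements of $H_0\setminus\{j,j''\}$, which form a set $S$. The other $\tilde N(i)$ remain independent. By Lemma \ref{lem:one}, each of them contains $j''$ and meets $S$ with probability at most
$$Cw_{j''}\sum_{j'\in S}w_{j'}\leq Cn^{-1+6\epsilon_0}.$$
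It is very unlikely that more than $n^{7\epsilon_0}$ of them do so. Thus
$$\sum_{j'\in H_0\setminus\{j,j''\}}Q_{jj'}Q_{j'j''}\leq kL(n^{7\epsilon_0}+L),\qquad\text{so}\qquad(P_0^2)_{jj''}\leq n^{14\epsilon_0}\pi_{j''}.$$
Also $(P_0^2)_{jj}\leq CLn^{-1/3+2\epsilon_0}$ for $j\in H_0$.

Since $14\epsilon_0<\varepsilon/4$, \eqref{eq:r2} shows that $|P_0^2r|\leq n^{-c}(1+F)$ on $H_0$. Hence $|P_0^3r|\leq Cn^{-c}(1+F)$ on all of $H$. Using \eqref{eq:rinf} three times, we get $\|r\|_\infty=\negl\cdot(1+F)$. Finally $\mu F\leq C+\|r\|_\infty$, so $F\leq L^{O(1)}$ and $r$ is negligible.
\end{proof}

\begin{lemma}\label{lem:ladder}
The eigenvalues $1=\nu_0\geq\nu_1\geq\dots$ of $\cA$ satisfy, for fixed $m\geq1$,
$$\nu_m=(1+o(1))\frac{V_m}{m!\,(4L)^m}.$$
Uniformly in $j\in H$ and $\|f\|_\pi\leq2$, we have
\begin{equation}\label{eq:B}
(\cB f)_j=\sigma_j\theta_j\theta\,\langle\sigma,f\rangle_\pi+o(\theta^2).
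\end{equation}
In particular, $\cB$ has one eigenvalue $(1+o(1))\theta^2$, and the others are $o(\theta^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ab}, $\E b_jb_{j'}=(1+o(1))\theta_j\theta_{j'}\cA(j,j')$. When $\beta_{j'}\to1$, we have $\theta_{j'}\sim\theta$ and $\cA(j,j')\to1$ uniformly in $j$. By \eqref{eq:w2}, such $j'$ carry all but $o(1)$ of the mass of $\pi$. As $\theta_j\asymp\theta$ for all $j$, Cauchy--Schwarz gives \eqref{eq:B}.

We have $\cA=WW^*$, where $W$ maps a function $F(Y)$ to $(\E\,a_jF)_{j\in H}$. Writing $\bar\Phi$ as an integral shows that $a_j=a(\beta_j)$, where
$$a(\beta)=\frac{I(\beta)/Y}{\E[I(\beta)/Y]},\qquad I(\beta)=\sum_\pm\int_{T\pm\alpha}^\infty e^{-\beta u-u^2/(2\tau^2)}\,du.$$
For complex $\beta$ in a small fixed disk around $1$, we have $I(\beta)=(2+o(1))e^{-\beta T}\cosh(\alpha\beta)/\beta$ uniformly. So $a$ is analytic there, and the first formula in \eqref{eq:ab} extends to the disk.

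Let $a^{(l)}$ be the $l$th Taylor coefficient of $a$ at $1$. By Cauchy's estimates, it is within $o(1)$ in $L^2$ of a fixed polynomial in $\log Y$ with leading term $(\log Y)^l/l!$. The Taylor remainder after order $m$ is $O(|\beta-1|^{m+1})$ in $L^2$. This holds on all of $[1/2,5/2]$, because $a(\beta)$ is bounded in $L^2$ there. Therefore, in Hilbert--Schmidt norm,
\begin{equation}\label{eq:W}
W=\sum_{l=0}^m(-\tau)^{-l}\,\xi^l\otimes a^{(l)}+O(\tau^{-m-1}).
\end{equation}

By \eqref{eq:w2}, the moments of $\xi$ under $\pi$ converge to those of $N(0,1/3)$. Apply Gram--Schmidt to $(\xi^l)$ and to $(a^{(l)})$. The sum in \eqref{eq:W} becomes
$$U\operatorname{diag}\big((-\tau)^{-l}\big)\tilde U^\top$$
with bounded upper triangular matrices satisfying $U_{ll}^2\to l!/3^l$ and $\tilde U_{ll}^2\to V_l/l!^2$.

The product of its $s+1$ largest singular values is the norm of its $(s+1)$th exterior power. That power is dominated by the indices $0,\dots,s$, so the product is $(1+o(1))\prod_{l\leq s}\tau^{-l}|U_{ll}\tilde U_{ll}|$. Taking the quotient of the cases $s=m$ and $s=m-1$ gives $\nu_m\sim V_m/(m!\,(3\tau^2)^m)$.
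\end{proof}

\subsection{Proof of Theorem \ref{thm:main}.}
\begin{proof}
Choose $\varepsilon<a/3$. By Lemma \ref{lem:str}(1), every vertex of degree at least $n^a$ is a hub. By \eqref{eq:w1} and \eqref{eq:deg}, hubs have $\beta_j=\beta(d_j)+o(1)$.

Write $K=\Psi\Psi^*$ with $\Psi=(\cA^{1/2},\cB^{1/2})$. The off-diagonal blocks of $\Psi^*\Psi$ have norm at most $\|\cA\cB\|^{1/2}$, which is negligible by \eqref{eq:bal2}. So, up to negligible errors, the eigenvalues of $K$ are those of $\cA$ together with those of $\cB$. Since $\alpha^2\sim\delta^4L/(12p)$, the value $\delta_m$ is precisely where $\theta^2\sim\nu_m$.

\textit{Part (1).} By Lemma \ref{lem:ladder}, the top eigenvalue of $\cB$ lies between $\nu_m$ and $\nu_{m-1}$, at distance at least $c\theta^2$ from both. Hence $\kappa=\kappa_{m+1}\sim\theta^2\geq L^{-O(1)}$. For $f=D^{-1/2}\vv_{m+1}$, Lemma \ref{lem:red} gives the bound at all vertices, and
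\begin{equation}\label{eq:eig}
\kappa f=\cA f+\cB f+\negl\qquad\text{in }\ell^\infty(H).
\end{equation}
Applying $\cA$, we find that $(\kappa-\cA)\cA f$ is negligible in $\ell^\infty$. The spectral gap shows that $\cA f$ is negligible in $\ell^2(\pi)$. Then $\kappa\cA f=\cA(\cA f)+\negl$ shows that it is negligible in $\ell^\infty$ as well. Now \eqref{eq:B} and \eqref{eq:eig} give
$$f_j=\sigma_j\frac{\theta_j}{\theta}\langle\sigma,f\rangle_\pi+o(1)\qquad\text{for all }j\in H.$$
Taking norms shows that $|\langle\sigma,f\rangle_\pi|\to1$. As $\theta_j\asymp\theta$, this proves the second formula. The first follows from \eqref{eq:deg} and $\E b_j\sim\theta_j$.

\textit{Part (2).} Now $\kappa=\kappa_2\sim\nu_1$ and $\|\cB\|\leq(1-c)\kappa$. Take $f=D^{-1/2}\vv_2$ and apply $\cB$ to \eqref{eq:eig}. The same argument shows that $\cB f$ is negligible, so $\kappa f=\cA f+\negl$. Since $\cA\mathbf{1}=\mathbf{1}$, the mean $\langle\mathbf{1},f\rangle_\pi$ is negligible. By \eqref{eq:W} with $m=1$,
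$$W^*f=-\tau^{-1}\langle\xi,f\rangle_\pi\big(\log Y-\psi(k+1)\big)+o(\tau^{-1})\qquad\text{in }L^2.$$
Because $\|W^*f\|^2=\langle f,\cA f\rangle_\pi\sim V_1/(4L)$, we get $\tau^{-1}|\langle\xi,f\rangle_\pi|\sim(4L)^{-1/2}$. Finally, $f_j=\kappa^{-1}\E[a_j\,W^*f]+\negl$, and $\E[a_j\log Y]=\psi(k+\beta_j)+o(1)$ by \eqref{eq:ab}. This gives the stated formula.
\end{proof}

\subsection{Proof of Corollary \ref{cor:hot}.}
\begin{proof}
By \eqref{eq:w1}, \eqref{eq:w3} and \eqref{eq:deg}, there is an $a>0$ such that at least $n^\gamma$ vertices have degree at least $n^{2a}$. By Theorem \ref{thm:main}, their entries have size at least $cn^a$. A vertex of degree below $n^a$ has an entry of size at most $L^{O(1)}n^{a/2}$. So the $\lfloor n^\gamma\rfloor$ largest entries belong to vertices of degree at least $n^a$, and there the sign is $\sigma_j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}.}\label{sec:opt}
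\begin{proof}
The labels are now random again. Call $i$ \emph{quiet} if it is regular and $nw_i\leq n^{-\varepsilon}$. Choose $\gamma_1<\gamma$, with $\gamma=1$ for part (2). By \eqref{eq:small} and Lemma \ref{lem:str}(1), only $o(n^\gamma)$ vertices are not quiet.

Fix $i$ with $nw_i\leq n^{-\varepsilon}$, and let $\mathcal{F}_i$ be generated by the labels and directions of the other points. Let $\mathcal{E}_i\supset\mathcal{E}$ be the event $\mathcal{E}$ with all conditions that involve $x_i$ removed. It belongs to $\mathcal{F}_i$. On $\mathcal{E}_i$, Lemma \ref{lem:one} and \eqref{eq:ab} give, for any set $S$ of $k$ hubs,
$$\PP(N(i)=S\mid\mathcal{F}_i,\sigma_i)=(1+o(1))\,c_S\prod_{j\in S}(1+\sigma_i\sigma_j\theta_j),$$
where $c_S\asymp w_S$ does not depend on $\sigma_i$.

Suppose that in addition $i\in N(l)$ for some $l$. Outside a very unlikely event, this forces $l\Rightarrow i$, and $i\Rightarrow j$ for all $j\in S$. We apply \eqref{eq:cap} separately for $l\notin S$ and for $l\in S$. The total probability is at most
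$$n^{o(1)}w_S\Big(nw_i+\sum_{l\in S}\frac{w_i}{w_l}\Big)=o(w_S).$$
If $i$ belongs to no list, then all other lists are determined by $\mathcal{F}_i$. By Bayes' rule, on the event that $i$ is quiet and $\mathcal{E}_i$ holds,
\begin{equation}\label{eq:post}
\PP(\sigma_i=1\mid\mathcal{F}_i,\text{ all lists})=\frac{1}{1+e^{-\ell_i}}+o(1),\qquad\ell_i=2\alpha\sum_{j\in N(i)}\beta_j\sigma_j.
\end{equation}

Reveal all lists and the labels of the vertices that are not quiet. This determines every $\ell_i$. Then reveal the labels of the quiet vertices one at a time. When it is the turn of $i$, the past is a function of $\mathcal{F}_i$ and the lists. So \eqref{eq:post} also holds conditionally on the past, with an additional error of at most $\PP(\mathcal{E}^c\mid\text{past})$. By Doob's maximal inequality, with high probability this error is $o(1)$ at all steps.

Let the procedure select a set $\mathcal{S}$ and assign labels $\hat\sigma_i$. By Azuma's inequality, its number of errors is, with high probability,
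\begin{equation}\label{eq:err}
\sum_{i\in\mathcal{S}\text{ quiet}}\frac{1}{1+e^{\hat\sigma_i\ell_i}}+o(|\mathcal{S}|).
\end{equation}
The same holds for $-\hat\sigma$. Since $|\ell_i|\leq5k\alpha$, this proves part (1).

For part (2), we may pass to a subsequence along which $\alpha$ converges. If the limit is $0$, part (1) applies. Otherwise, note that by \eqref{eq:w2} and \eqref{eq:deg} the hubs with $|\beta_j-1|>L^{-1/4}$ have total degree $o(n)$. So for all but $o(n)$ quiet vertices, Theorem \ref{thm:main} and \eqref{eq:reg} give
$$\sqrt k\,\lambda_2\,\vv_2(i)=\sum_{j\in N(i)}\sigma_j+o(1),\qquad\ell_i=2\alpha\sum_{j\in N(i)}\sigma_j+o(1).$$
At each such vertex, the sign of $\vv_2(i)$ minimizes the summand in \eqref{eq:err} up to $o(1)$.
\end{proof}

\end{document}
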